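# Estimation of multivariate Gaussian mixtures from binned data: a dimension-free bin width under a lower bound on the covariances

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous considérons les mélanges d'au plus $K$ gaussiennes sur $\mathbb R^d$ dont les covariances sont minorées par $\sigma^2I$. Une grille produit dont tous les intervalles ont une largeur au plus $h$ conserve une fraction au moins $1-CK^{19}h/\sigma$ de la distance en variation totale entre deux tels mélanges, où $C$ est une constante absolue. Un énoncé analogue vaut pour l'information de Fisher lorsque les proportions sont minorées. Une dépendance polynomiale en $K$ est inévitable.

**Mots-clés.** Données regroupées, mélanges gaussiens, grande dimension, information de Fisher.

**Abstract.** We consider mixtures of at most $K$ Gaussians on $\mathbb R^d$ whose covariance matrices are bounded below by $\sigma^2I$. We prove that a product grid whose intervals all have width at most $h$ keeps a fraction at least $1-CK^{19}h/\sigma$ of the total variation distance between any two such mixtures, where $C$ is an absolute constant. Nothing else is assumed on the dimension, the means, the covariances, the proportions or the separation of the components. An analogous statement holds for the Fisher information matrix when the proportions are bounded below. A polynomial dependence on $K$ cannot be avoided.

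**Keywords.** Binned data, Gaussian mixtures, high dimension, Fisher information.

## 1 Introduction

Binning replaces each observation by the cell of a grid that contains it. McLachlan & Jones (1988) showed how to fit a univariate Gaussian mixture to the resulting counts, and Cadez et al. (2002) treated the multivariate case.

Antonazzo, Biernacki & Keribin (2020) proposed to bin a large dataset deliberately, in order to save resources. They observed on a simulation that a moderately fine grid loses almost nothing. Their results cover the efficiency of the binned estimate for a single Gaussian and the identifiability of univariate mixtures. The efficiency for mixtures, the corresponding choice of the grid and the multivariate case were left open. The same authors (2023) later proved identifiability for diagonal covariances.

In this work we bound the loss for mixtures with full covariance matrices, in every dimension. Suppose that all covariances are at least $\sigma^2I$. Then a bin width of order $\varepsilon\sigma/K^{19}$ preserves, up to a factor $1-\varepsilon$, the total variation distance between *every* pair of $K$-component mixtures. A similar width preserves the Fisher information, with a polylogarithmic dependence on the smallest proportion.

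An example shows why this does not follow from approximating densities by histograms. For a unit vector $v$ and a small $t$, let
$$P=N(0,I),\qquad Q=\tfrac12N(tv,I-t^2vv^\top)+\tfrac12N(-tv,I-t^2vv^\top).$$
The distance between $P$ and $Q$ is of order $t^4$. For a fixed bin width, the distance between $P$ and its own histogram tends to 1 as $d\to\infty$. Our result says that the grid nevertheless retains almost all of the small difference between $P$ and $Q$, uniformly in $d$, $v$ and small $t$.

Fotakis et al. (2021) call a partition *information preserving* when it keeps a fixed fraction of the total variation distance, and study this property for a single Gaussian. For mixtures, the closest dimension-free results that we know compare statistical distances with moments. Doss et al. (2023) do so for bounded location mixtures, and Liu & Moitra (2022) under conditions on the proportions and the separation. Our main tool is a dimension-free Bernstein inequality for linear combinations of Gaussians. Inequalities of this kind are known for polynomials of a Gaussian vector (Eskenazis & Ivanisvili, 2020).

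We first treat one and two Gaussians (Section 2). We then address three questions for mixtures: (1) identifiability, in a quantitative form, (2) properties of the estimates and (3) choice of the grid (Section 3). The main inequality is proved in Section 4.

## 2 Preliminary work: one and two Gaussians

### 2.1 Notations

A *grid of width $h$*, denoted by $G$, is given on each axis of $\mathbb R^d$ by an increasing sequence of cut points running from $-\infty$ to $+\infty$, with gaps at most $h$. Its bins $\mathcal R$ are the products of the resulting intervals. For a given sample, only the cut points covering the range of the data play a role.

We write $f(\mathcal R)=\int_{\mathcal R}f$, and $P^G$ for the law of the bin of an observation drawn from $P$. The total variation distance is denoted by $\mathrm{TV}$ and the standard deviation by $\mathrm{sd}$. The letters $C$ and $c$ stand for positive absolute constants that may change from line to line.

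In Sections 2 and 4 we rescale so that $\sigma=1$. **Every Gaussian density $\phi$ in these two sections has covariance $\succeq I$.**

### 2.2 Theoretical results

#### 2.2.1 A single Gaussian in a single bin

Although a bin may have diameter $h\sqrt d$, fluctuations inside it are governed by $h$ alone. Results of this type are due to Klartag (2014). The short proof below follows the method of Bauerschmidt & Bodineau (2019).

**Proposition 2.1** *Let $h\le1$ and let $\nu$ be the law $\phi$ conditioned on a bin. For every smooth $u$,*
$$\mathrm{Var}_\nu(u)\le h^2\,\mathbb E_\nu|\nabla u|^2,\qquad \mathbb E_\nu|u-\mathbb E_\nu u|\le Ch\,\mathbb E_\nu|\nabla u|.$$

*Proof.* Let $\phi$ have parameters $(\mu,\Sigma)$. Write $X=\xi+Z$ with independent $\xi\sim N(\mu,\Sigma-I/2)$ and $Z\sim N(0,I/2)$, and condition on $X\in\mathcal R$.

Given $\xi$, the coordinates of $X$ are independent and log-concave on intervals of length at most $h$. Hence $\mathrm{Cov}(X\mid\xi)\preceq h^2I/4$. The inequality of Payne & Weinberger (1960) and tensorization give
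$$\mathrm{Var}(u\mid\xi)\le \pi^{-2}h^2\,\mathbb E(|\nabla u|^2\mid\xi).$$
The negative log-density of $\xi$ has Hessian at least $2I-4\,\mathrm{Cov}(X\mid\xi)\succeq I$, so its Poincaré constant is at most 1. Moreover $\nabla_\xi\mathbb E(u\mid\xi)=2\,\mathrm{Cov}(u,X\mid\xi)$ has squared norm at most $h^2\,\mathrm{Var}(u\mid\xi)$. Thus $\mathrm{Var}(u)\le(1+h^2)\,\mathbb E\,\mathrm{Var}(u\mid\xi)$, which gives the first inequality.

For log-concave measures, the $L^2$ and $L^1$ Poincaré inequalities are equivalent up to an absolute constant (Milman, 2009). This gives the second one. ∎

#### 2.2.2 Two Gaussians

Let $p=\log(\phi_1/\phi_0)$. The next statement says that $p$ varies slowly wherever the two densities overlap.

**Proposition 2.2** $\displaystyle\int\sqrt{\phi_0\phi_1}\;e^{|\nabla p|^2/16}\le1.$

*Proof.* Choose affine coordinates in which $\sqrt{\phi_0\phi_1}$ is proportional to the standard Gaussian density and both precision matrices are diagonal. The average of the original precision matrices is $\preceq I$, so this change can only increase $|\nabla p|$.

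The integral now factorizes. In one coordinate, the two densities are proportional to $\exp\{-(1\pm b)y^2/2\pm\beta y\}$ with $|b|<1$, and $p'=2(by-\beta)$. The corresponding factor is
$$\frac{(1-b^2)^{1/4}}{(1-b^2/2)^{1/2}}\exp\Big\{-\frac{\beta^2}{2(1-b^2)}+\frac{\beta^2}{4-2b^2}\Big\}\le1.\qquad∎$$

We call a bin *bad* for $(\phi_0,\phi_1)$ if the two conditional laws on this bin are at total variation distance greater than $1/2$.

**Proposition 2.3** *If $h\le1/4$, then $\displaystyle\sum_{\mathcal R\ \mathrm{bad}}\sqrt{\phi_0(\mathcal R)\phi_1(\mathcal R)}\le e^{-1/(64h^2)}$.*

*Proof.* Fix $\mathcal R$. For $t\in[0,1]$, let $\nu_t$ be the law proportional to $\phi_0^{1-t}\phi_1^t$ on $\mathcal R$. Proposition 2.1 applies to it. Set
$$\psi(t)=\log\int_{\mathcal R}\phi_0^{1-t}\phi_1^t,\qquad s(t)=\mathbb E_{\nu_t}|\nabla p|^2,\qquad s_*=s(1/2).$$
The Hessian of $p$ has operator norm at most 1, so
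$$\psi''=\mathrm{Var}_{\nu_t}(p)\le h^2s,\qquad |s'|=|\mathrm{Cov}_{\nu_t}(|\nabla p|^2,p)|\le2h^2s.$$
Hence $s\le2s_*$ on $[0,1]$, and
$$\delta:=\tfrac12\psi(0)+\tfrac12\psi(1)-\psi(\tfrac12)\le h^2s_*/4.$$

The Hellinger affinity of $\nu_0$ and $\nu_1$ is $e^{-\delta}$, so $\mathrm{TV}(\nu_0,\nu_1)^2\le2\delta$. On a bad bin we therefore have $s_*>1/(2h^2)$, and $\delta\le s_*/64\le s_*/16-1/(64h^2)$. By Jensen's inequality,
$$\sqrt{\phi_0(\mathcal R)\phi_1(\mathcal R)}=e^\delta\int_{\mathcal R}\sqrt{\phi_0\phi_1}\le e^{-1/(64h^2)}\int_{\mathcal R}\sqrt{\phi_0\phi_1}\,e^{|\nabla p|^2/16}.$$
Summing and using Proposition 2.2 ends the proof. ∎

## 3 Main work: multivariate Gaussian mixtures

### 3.1 Notations

We denote by $\mathcal M(K,\sigma)$ the set of mixtures of at most $K$ Gaussians on $\mathbb R^d$ with covariances $\succeq\sigma^2I$.

Let $\phi_1,\dots,\phi_N$ be $N\ge2$ Gaussian densities with such covariances, not necessarily distinct. Consider a mixture and a signed combination of them,
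$$M=\sum_{l=1}^N\pi_l\phi_l\quad\Big(\pi_l\ge w>0,\ \sum_l\pi_l=1\Big),\qquad f=\sum_{l=1}^Nc_l\phi_l\quad(c_l\in\mathbb R).$$
Their ratio is $g=f/M$. Its binned version $\bar g$ equals $f(\mathcal R)/M(\mathcal R)$ on each bin $\mathcal R$. It is the conditional expectation of $g$ under $M$ given the bin. Finally, we set $D=N+\log(1/w)$.

### 3.2 Theoretical results

All our upper bounds on the loss come from the following inequality.

**Proposition 3.1 (main inequality)** *In the setting of Section 3.1, for every dimension, every grid of width $h$ and $r\in\{1,2\}$,*
$$\|g-\bar g\|_{L^r(M)}\le CD^{19}\,\frac h\sigma\,\|g\|_{L^r(M)}.$$

The error is measured relative to $g$ itself, however strongly the terms of $f$ cancel.

#### 3.2.1 Identifiability

**Proposition 3.2** *For every dimension, every grid of width $h$ and all $P,Q\in\mathcal M(K,\sigma)$,*
$$\Big(1-CK^{19}\frac h\sigma\Big)\mathrm{TV}(P,Q)\le\mathrm{TV}(P^G,Q^G)\le\mathrm{TV}(P,Q).$$
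*In particular, $\mathcal M(K,\sigma)$ is identifiable from binned data when $h\le c\sigma K^{-19}$.*

*Proof.* Let $f$ be the difference of the two densities, and let $M$ give equal weights to their $N=2K$ components. Then $D\le4K$, $\|g\|_{L^1(M)}=2\,\mathrm{TV}(P,Q)$ and $\|\bar g\|_{L^1(M)}=2\,\mathrm{TV}(P^G,Q^G)$. The lower bound is Proposition 3.1 with $r=1$. The upper bound holds for any partition. ∎

#### 3.2.2 Estimates properties

Let $\boldsymbol\theta$ collect the free proportions, the means and the covariances of a $K$-component mixture $f_{\boldsymbol\theta}$. Let $\mathcal I(\boldsymbol\theta)$ and $\mathcal I_G(\boldsymbol\theta)$ be the Fisher information matrices of one raw and one binned observation.

**Proposition 3.3** *If $f_{\boldsymbol\theta}\in\mathcal M(K,\sigma)$ has all its proportions at least $w$, then for every grid of width $h$,*
$$\Big(1-C\big(K+\log\tfrac1w\big)^{38}\frac{h^2}{\sigma^2}\Big)\mathcal I(\boldsymbol\theta)\preceq\mathcal I_G(\boldsymbol\theta)\preceq\mathcal I(\boldsymbol\theta).$$

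Thus the relative efficiency does not deteriorate when the dimension grows, nor when components merge and $\mathcal I(\boldsymbol\theta)$ becomes singular.

*Proof.* Fix a direction $v$, with score $s=v^\top\nabla_{\boldsymbol\theta}\log f_{\boldsymbol\theta}$. The binned score is its conditional expectation $\bar s$, so
$$v^\top(\mathcal I-\mathcal I_G)v=\|s-\bar s\|^2_{L^2(f_{\boldsymbol\theta})}.$$
For small $t$, apply Proposition 3.1 with $r=2$, and with $2K$, $w/2$, $\sigma/2$ in place of $N$, $w$, $\sigma$, to
$$f=(f_{\boldsymbol\theta+tv}-f_{\boldsymbol\theta})/t,\qquad M=(f_{\boldsymbol\theta+tv}+f_{\boldsymbol\theta})/2.$$
As $t\to0$, we have $g\to s$ and $\bar g\to\bar s$ pointwise. Also $f^2/M\le a(1+|x|^2)^2e^{a|t||x|^2}f_{\boldsymbol\theta}$ for some $a$ independent of $t$, so $\|g\|_{L^2(M)}^2\to v^\top\mathcal Iv$ by dominated convergence. Fatou's lemma on the left-hand side concludes. ∎

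We also obtain a guarantee for finite samples.

**Proposition 3.4** *Let $L\ge1$, and let $\mathcal M_L$ be the subset of $\mathcal M(K,\sigma)$ where the means have norm at most $L\sigma$ and the covariances are $\preceq L^2\sigma^2I$. If $h\le c\sigma K^{-19}$, some estimate $\hat P$ based on the bin counts of $n$ observations satisfies*
$$\sup_{P\in\mathcal M_L}\mathbb E\,\mathrm{TV}(\hat P,P)\le C\sqrt{\frac{Kd^2\log(2KLdn)}{n}}.$$

*Proof.* Discretizing each parameter gives a $1/n$-net of $\mathcal M_L$ in total variation, of log-cardinality at most $CKd^2\log(2KLdn)$. Apply the Yatracos minimum distance estimate to the binned laws of this net (Devroye & Lugosi, 2001, Chapters 6 and 7). It satisfies the stated bound for $\mathrm{TV}(\hat P^G,P^G)$. By Proposition 3.2, $\mathrm{TV}(\hat P,P)\le2\,\mathrm{TV}(\hat P^G,P^G)$. ∎

Up to logarithms, $\sqrt{Kd^2/n}$ is the optimal rate for learning Gaussian mixtures from raw data (Ashtiani et al., 2020). It is reached here with a bin width that depends on neither $n$, $d$ nor $L$.

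#### 3.2.3 Grid selection

By Proposition 3.2, the width can be chosen from $K$ and $\sigma$ alone. Conversely, it must be proportional to $\sigma$ and decrease polynomially with $K$.

**Proposition 3.5** *For every dimension and every equispaced grid of step $h$, there are distinct $P,Q\in\mathcal M(K,\sigma)$ with*
$$\mathrm{TV}(P^G,Q^G)\le\frac{4\sigma}{h\sqrt K}\,\mathrm{TV}(P,Q).$$

*Proof.* We may take $\sigma=1$. We may also take $d=1$, by appending independent standard Gaussian coordinates. Let $\phi$ be the standard density and $m=2K-1$.

The Fourier transform gives $\|\phi^{(m)}\|_1\ge(m/e)^{m/2}$. Hence $\|\phi^{(j-1)}\|_1\le\sqrt{e/m}\,\|\phi^{(j)}\|_1$ for some $1\le j\le m$. The average of $\sum_i|\phi^{(j-1)}(a+ih)|$ over $a\in[0,h]$ is $\|\phi^{(j-1)}\|_1/h$. So some translate $f$ of $\phi^{(j)}$ satisfies
$$\sum_{\mathcal R}|f(\mathcal R)|\le\frac2h\sqrt{\frac em}\,\|f\|_1.$$
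Now $f$ is a limit in $L^1$ of finite difference quotients of order $j$ of a translate of $\phi$. Each has at most $2K$ terms, with alternating signs and zero sum, so it is a multiple of a difference of two elements of $\mathcal M(K,1)$. Since $2\sqrt e<4$, the result follows. ∎

The largest step that keeps half of every distance in $\mathcal M(K,\sigma)$ therefore lies between $c\sigma K^{-19}$ and $8\sigma K^{-1/2}$. As $K$ grows, the required resolution $\log_2(\sigma/h)$ is of exact order $\log K$ bits per coordinate, in every dimension.

## 4 Proof of the main inequality

We restrict functions to random ellipses, a device used for polynomials by Kane (2011) among others. On an ellipse, ratios of Gaussian densities become exponentials of trigonometric polynomials, and the dimension disappears.

### 4.1 Exponential sums on a circle

In this subsection, $p_1,\dots,p_N$ are real trigonometric polynomials of degree at most 2 in an angle $\alpha$, and $u=\sum_lc_le^{p_l}$. We write $\|\cdot\|$ for the supremum over real angles, and assume $\|p_l'\|\le\Lambda$ for all $l$.

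After merging terms whose exponents differ by a constant, the $e^{p_l}$ are linearly independent, by Borel's classical theorem. The Wronskian of a subfamily has the form $W=Te^{\sum p_l}$, where $T$ is a nonzero trigonometric polynomial of degree at most $N^2$. With $z=e^{i\alpha}$,
$$T=\text{const}\cdot z^{-n}\prod_\zeta(z-\zeta),\qquad \frac{T'}T=-in+\sum_\zeta\frac{iz}{z-\zeta},\tag{1}$$
where $0\le n\le N^2$ and there are at most $2N^2$ roots $\zeta$. We will use Jacobi's identity: for a list of functions $F$, with $W(\emptyset)=1$,
$$\Big(\frac{W(F,b)}{W(F,a)}\Big)'=\frac{W(F)\,W(F,a,b)}{W(F,a)^2}.\tag{2}$$

Counting real zeros through (2) is a known technique (Koiran et al., 2015), recently applied to Gaussian mixtures by Binyamini et al. (2026). We need a complex version.

**Lemma 4.1** *Let $u\not\equiv0$ and $m=C_0(N^3+N\Lambda)$, for a suitable absolute constant $C_0\ge1$. On the complex disc $|\alpha|\le4$ we can write $u=\Pi e^{\psi}$, where $\Pi$ is a polynomial of degree at most $m$ and $\psi$ is holomorphic with $|\psi|,|\psi'|\le m$. Moreover:*

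*(a) $\|u\|+\|u'\|\le e^{Cm}|u(\alpha)|$ for a proportion at least $9/10$ of the angles;*

*(b) if $\tau>0$ and $|\tau'|\le m\tau$, then $\|(\tau u)'\|_{L^r[-\pi,\pi]}\le Cm^3\|\tau u\|_{L^r[-\pi,\pi]}$ for $r=1,2$.*

*Proof.* We may assume that all $c_l\ne0$. Let $W_j=W(e^{p_1},\dots,e^{p_j})$ and $u_j=W(e^{p_1},\dots,e^{p_{j-1}},u)/W_j$. Then $u_1=ue^{-p_1}$ and $u_N=c_N$, and (2) gives
$$u_j'=\frac{T_{j-1}T_{j+1}}{T_j^2}\,e^{p_{j+1}-p_j}\,u_{j+1}.$$

Take a circle centred at 0, of radius in $[7,8]$, that avoids all zeros and poles of these functions. Let $\mathcal V(v)$ be the total variation of the argument of $v$ along it. This quantity is subadditive for products and quotients. It also satisfies the complex Rolle inequality $\mathcal V(v)\le\mathcal V(v')+2\pi$ (Voorhoeve, 1976; Khovanskii & Yakovenko, 1996).

That inequality gives $\mathcal V(e^{i\alpha}-\zeta)\le C$, so $\mathcal V(T_j)\le CN^2$ by (1). Also $\mathcal V(e^{p_l})\le C\Lambda$. Summing over $j$, we get $\mathcal V(u)\le C(N^3+N\Lambda)$.

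Let $\Pi$ have the same zeros as $u$ inside the circle, and normalize it so that $\psi=\log(u/\Pi)$ vanishes at 0. By the argument principle, $\mathcal V(\Pi)=2\pi\deg\Pi\le\mathcal V(u)$. Hence $|\mathrm{Im}\,\psi|\le2\mathcal V(u)$ inside the circle. The Borel–Carathéodory inequality then bounds $\psi$ and $\psi'$ on $|\alpha|\le4$.

Statement (a) follows from the Remez and Markov inequalities for $\Pi$ on $[-\pi,\pi]$. For (b), cut $[-\pi,\pi]$ into intervals $J$ of length comparable to $1/m$. On each of them $\tau|e^\psi|$ is constant up to a bounded factor, and $\|\Pi'\|_{L^r(J)}\le Cm^2|J|^{-1}\|\Pi\|_{L^r(J)}$ (Hille, Szegő & Tamarkin, 1937). ∎

The next lemma limits the cancellation between two separated groups of terms. Terms of the same group may be arbitrarily close to each other.

**Lemma 4.2** *Let $\Lambda\ge N\ge2$. Split the indices into two sets $A$ and $B$, and accordingly $u=u_A+u_B$. Assume $\|p_k'-p_l'\|\ge1/\Lambda$ for all $k\in A$ and $l\in B$. Then $|u_A(\alpha)|\le\Lambda^{CN^4}|u(\alpha)|$ for a proportion at least $9/10$ of the angles.*

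*Proof.* After merging, let $a=|A|$ and $b=|B|$. We may assume $a,b\ge1$ and $u\not\equiv0$. Let $W_{ij}$ be the Wronskian of the first $i$ exponentials of $A$ and the first $j$ of $B$, with trigonometric factor $T_{ij}$.

The functions $T_{ij}$ have at most $C\Lambda^4$ complex zeros per period in total, and the polynomial $\Pi$ of Lemma 4.1 has at most $C\Lambda^3$. For a small $c$, a proportion $9/10$ of the angles are at distance at least $c\Lambda^{-4}$ from all these zeros. Fix such an angle $\alpha\in[-\pi,\pi]$. For some $\rho=\Lambda^{-C}$, the logarithmic derivatives of $u$ and of all the $W_{ij}$ are bounded by $1/(2\rho)$ on the disc of centre $\alpha$ and radius $\rho$. In particular, by Cauchy's estimates,
$$|u^{(j)}(\alpha)|\le\Lambda^{CN}|u(\alpha)|\qquad(j<N).\tag{3}$$

*Step 1: a determinant.* We have the telescoping product
$$\frac{W_{ab}}{W_{a0}W_{0b}}=\prod_{i=1}^a\prod_{j=1}^b\chi_{ij},\qquad \chi_{ij}=\frac{T_{ij}T_{i-1,j-1}}{T_{i-1,j}T_{i,j-1}}.$$
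Let $k$ be the $i$-th element of $A$, let $l$ be the $j$-th element of $B$, and let $q=p_l'-p_k'$. By (2),
$$\pm\chi_{ij}=q+\frac{T_{i-1,j}'}{T_{i-1,j}}-\frac{T_{i,j-1}'}{T_{i,j-1}}.$$

View $\chi_{ij}$ as a rational function of $z$, with at most $CN^2$ zeros and poles. The function $q$ is real, has no constant term and satisfies $\|q\|\ge1/\Lambda$. So its coefficient of $z$ or of $z^2$ has modulus at least $1/(4\Lambda)$, and $\max_{|z|=R}|q|\ge R/(4\Lambda)$ for $R\ge1$.

Given $R_0$, choose $R\in[R_0,2R_0]$ such that the circle $|z|=R$ is at distance at least $R_0/(10N^2)$ from the roots of $T_{i-1,j}T_{i,j-1}$. By (1), the two logarithmic derivatives are at most $CN^4$ on this circle. Taking for $R_0$ a large multiple of $\Lambda N^4$, we find a point $z_0$ with $|z_0|\le\Lambda^C$ and $|\chi_{ij}(z_0)|\ge1$, at distance at least 1 from the poles.

Now compare $z=e^{i\alpha}$ with $z_0$. Each zero $\zeta$ has $|z-\zeta|/|z_0-\zeta|\ge\Lambda^{-C}$, and each pole has $|z_0-\zeta|/|z-\zeta|\ge\Lambda^{-C}$. Hence $|\chi_{ij}|\ge\Lambda^{-CN^2}$ at $\alpha$, and
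$$\Big|\frac{W_{ab}}{W_{a0}W_{0b}}(\alpha)\Big|\ge\Lambda^{-CN^4}.\tag{4}$$

*Step 2: normalized bases.* Let $v_0,\dots,v_{a-1}$ be the basis of the span of $(e^{p_k})_{k\in A}$ such that $v_i^{(j)}(\alpha)=\delta_{ij}$ for $j<a$. For $v=v_i$, define
$$y_0=v,\qquad y_j=y_{j-1}'-\lambda_jy_{j-1},\qquad \lambda_j=\big(\log(W_{j0}/W_{j-1,0})\big)'.$$
By (2), $y_j$ is the Wronskian of the first $j$ exponentials and $v$, divided by $W_{j0}$. Thus $y_a=0$.

For $j<a$, the value $y_j(\alpha)$ depends only on the prescribed derivatives of $v$. Since $|\lambda_j|\le1/\rho$ on the disc, Cauchy's estimates give $|y_j(\alpha)|\le\Lambda^{CN}$. The vector $(y_0,\dots,y_{a-1})$ solves a linear differential system of norm at most $2/\rho$, so Grönwall's lemma gives $|v|\le\Lambda^{CN}$ on the disc. Therefore $|v_i^{(j)}(\alpha)|\le\Lambda^{CN}$ for all $j<N$. The same construction applies to $B$.

*Step 3: conclusion.* Expand $u$ in the union of the two bases. The coefficient of $v_0$ is $u_A(\alpha)$. The Wronskian matrix of this union at $\alpha$ has entries bounded by $\Lambda^{CN}$, and its determinant is the quotient in (4). Cramer's rule and (3) give the result. ∎

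### 4.2 Cancellation between components

A nonconstant polynomial $q$ of degree at most 2 in a Gaussian vector satisfies, for $y>0$,
$$\mathbb P(|q-\mathbb Eq|>y\,\mathrm{sd}\,q)\le Ce^{-cy},\qquad \sup_{a}\mathbb P(|q-a|\le y\,\mathrm{sd}\,q)\le C\sqrt y.\tag{5}$$
The first bound is the usual tail bound for Gaussian chaos. The second is due to Carbery & Wright (2001).

The *ellipse* of $N(\mu,\Sigma)$ is the curve $X_\alpha=\mu+Z\cos\alpha+\tilde Z\sin\alpha$, with $Z,\tilde Z$ independent of law $N(0,\Sigma)$. For each $\alpha$, the points $X_\alpha$ and $X_{\alpha+\pi/2}$ are independent with law $N(\mu,\Sigma)$. A prime will denote the derivative along this curve.

The function $\alpha\mapsto q(X_\alpha)$ is a trigonometric polynomial of degree at most 2. So $\|q'\|$ is at most $C$ times the maximum of $|q-\mathbb Eq|$ at five fixed angles. It is also at least $|q(X_0)-q(X_{\pi/2})|/\pi$. Hence (5) yields
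$$\mathbb P(\|q'\|>y\,\mathrm{sd}\,q)\le Ce^{-cy},\qquad \mathbb P(\|q'\|\le y\,\mathrm{sd}\,q)\le C\sqrt y.\tag{6}$$

We first treat nearly equal components, by a squaring argument in the spirit of Fernique (1970).

**Lemma 4.3** *There is an absolute constant $c_0>0$ with the following property. Let $X\sim\phi$, and let $u=\sum c_le^{p_l}$ have at most $N$ terms, where the $p_l$ are polynomials of degree at most 2 with $\mathrm{sd}\,p_l(X)\le c_0/N$. Then, with probability at least $1/4$,*
$$|u(X)|\ge e^{-CN^4}\big(\|u\|_{L^8(\phi)}+\|\nabla u\|_{L^8(\phi)}\big).$$
*In particular, $\|u\|_{L^8(\phi)}+\|\nabla u\|_{L^8(\phi)}\le e^{CN^4}\|u\|_{L^1(\phi)}$.*

*Proof.* On the ellipse of $\phi$, let $U=|u|+|u'|$ at $\alpha=0$, and let $m$ be as in Lemma 4.1 with $\Lambda=\max_l\|p_l'\|$.

Suppose that $U>se^{Cm}$. By Lemma 4.1(a), $|u(X_\alpha)|$ and $|u(X_{\alpha+\pi/2})|$ both exceed $s$ for a proportion at least $4/5$ of the angles. By independence, this proportion has expectation $\mathbb P(|u(X)|>s)^2$. We apply Markov's inequality to it and bound $\Lambda$ by (6). For $c_0$ small enough, we obtain for all $s,t\ge0$
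$$\mathbb P\big(U>se^{C_1N^3+t/100}\big)\le\tfrac54\,\mathbb P(|u(X)|>s)^2+\tfrac1{16}e^{-t}.$$

Choose $s_0$ with $\mathbb P(|u(X)|>s_0)\le1/4\le\mathbb P(|u(X)|\ge s_0)$, and set $s_{j+1}=s_j\exp(C_1N^3+2^{j+1}/100)$. By induction, $\mathbb P(U>s_j)\le\frac12\,2^{-2^j}$ for $j\ge1$. Consequently,
$$\mathbb EU^8\le Cs_0^8\sum_{j\ge0}\exp\big\{8C_1N^3(j+1)+(0.32-\log2)2^j\big\}\le s_0^8e^{CN^4}.$$
Finally, given $X_0$, the derivative $u'=\nabla u(X_0)\cdot\tilde Z$ is a centred Gaussian variable of variance at least $|\nabla u(X_0)|^2$. So $\mathbb EU^8$ controls both norms. ∎

We now group the components of $f$. Let $d_H^2(\phi_k,\phi_l)=1-\int\sqrt{\phi_k\phi_l}$, and write $\mathrm{sd}_k$ for the standard deviation under $\phi_k$. Then
$$c\,d_H(\phi_k,\phi_l)\le\min\{1,\mathrm{sd}_k\log(\phi_l/\phi_k)\}\le C\,d_H(\phi_k,\phi_l).\tag{7}$$
Indeed, take coordinates in which $\phi_k$ is standard and $\phi_l$ has independent coordinates, with means $\mu_j$ and precisions $\omega_j$. The squared standard deviation and $-\log(1-d_H^2)$ are respectively
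$$\sum_j\Big[\frac{(1-\omega_j)^2}2+\omega_j^2\mu_j^2\Big]\quad\text{and}\quad\sum_j\Big[\frac12\log\frac{1+\omega_j}{2\sqrt{\omega_j}}+\frac{\omega_j\mu_j^2}{4(1+\omega_j)}\Big].$$
If either sum is small, all the $\omega_j$ lie in $[1/2,2]$, and the sums are then comparable term by term.

Join $k$ and $l$ when $d_H(\phi_k,\phi_l)\le c_1/N^2$, and call *blocks* the connected components of this graph. A block has diameter at most $c_1/N$. We fix $c_1$ so small that, within a block, $\mathrm{sd}_k\log(\phi_l/\phi_k)\le c_0/N$ and $\mathrm{TV}(\phi_k,\phi_l)\le1/4$. For a block $S$ and $l\in S$, put
$$f_S=\sum_{j\in S}c_j\phi_j,\qquad u_l=f_S/\phi_l.$$
Lemma 4.3 applies to $u_l$ under $\phi_l$, and $\|u_l\|_{L^1(\phi_l)}=\|f_S\|_1$.

**Lemma 4.4** *For every $l$, $\ \|u_l\|_{L^8(\phi_l)}+\|\nabla u_l\|_{L^8(\phi_l)}\le e^{CN^5}\|f\|_1$.*

*Proof.* Normalize so that $\max_S\|f_S\|_1=1$, the maximum being attained at a block $A$. By Lemma 4.3, it suffices to show that $\|f\|_1\ge e^{-t}$, where $t=C_2N^5$ and $C_2$ is a large absolute constant.

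Fix $k\in A$, work under $\phi_k$, and put $p_l=\log(\phi_l/\phi_k)$. Call a block *far* if it contains an index $l$ with $\mathrm{sd}_k\,p_l>t^2$. Let $B$ be the union of the blocks, other than $A$, that are not far.

*Far blocks.* Let $S$ be far, with such an index $l$. By (5), $\mathbb P(|p_l|\le t)\le C/\sqrt t$. Since $\mathbb Ee^{p_l}=1$, we have $\mathbb P(p_l>t)\le e^{-t}$. The set $\{p_l<-t\}$ has mass at most $e^{-t}$ under $\phi_l$. So the Cauchy–Schwarz inequality and Lemma 4.3 give
$$\mathbb E\big[|f_S/\phi_k|\,\mathbf 1_{p_l<-t}\big]=\int_{p_l<-t}|u_l|\,\phi_l\le e^{CN^4-t/2}.$$
Thus, with probability at least $99/100$, the far blocks contribute at most $Ne^{-t/4}$ to $|f/\phi_k|$.

*Other blocks.* Let $l\in A$, $j\in B$ and $q=p_j-p_l$. By (7), $\mathrm{sd}_l\,q\ge cN^{-2}$. By (5), a short enough interval of length $cN^{-2}$ contains $q$ with probability at most $1/4$ under $\phi_l$, wherever it is placed. This probability is at most $1/2$ under $\phi_k$. Hence $\mathrm{sd}_k\,q\ge cN^{-2}$.

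By (6), with probability at least $99/100$, the ellipse of $\phi_k$ satisfies $\|q'\|\ge cN^{-6}$ for all these pairs, and $\|p_l'\|\le CNt^2$ for all $l\in A\cup B$. Lemma 4.2 then applies with $\Lambda=CNt^2$. Averaging over the angle, we get
$$|f_A|\le\Lambda^{CN^4}|f_A+f_B|$$
with probability at least $89/100$, where $f_B=\sum_{j\in B}c_j\phi_j$.

*Conclusion.* By Lemma 4.3, $|f_A/\phi_k|\ge e^{-CN^4}$ with probability at least $1/4$. The three events hold together with probability at least $13/100$, so
$$\|f\|_1\ge\tfrac{13}{100}\big((CNt^2)^{-CN^4}-Ne^{-t/4}\big).$$
For $C_2$ large, the first term in the bracket exceeds $e^{-t/8}$, and $\|f\|_1\ge e^{-t}$. ∎

### 4.3 A dimension-free Bernstein inequality

The constant in Lemma 4.4 is exponentially large. We use it only on exponentially rare events, which leaves a polynomial bound.

**Lemma 4.5** *For $r\in\{1,2\}$,*
$$\|g\|_{L^4(M)}\le e^{CD^5}\|g\|_{L^r(M)},\qquad \|\nabla g\|_{L^r(M)}\le CD^{18}\|g\|_{L^r(M)}.$$

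*Proof.* Normalize so that $\|g\|_{L^r(M)}=1$, which gives $\|f\|_1\le1$. Fix $k$, and set $p_l=\log(\phi_l/\phi_k)$, $\tau_l=\pi_l\phi_l/M$ and $g_S=f_S/M$.

*Step 1: crude bounds.* For $l\in S$ we have $g_S=\tau_lu_l/\pi_l$. Also
$$\nabla\log\tau_l=\sum_j\tau_j\nabla\log(\phi_l/\phi_j),\qquad \tau_j\le\min\big\{1,\sqrt{\phi_j/(w\phi_l)}\big\}.$$
Proposition 2.2 therefore gives $\|\nabla\log\tau_l\|_{L^8(\phi_l)}\le CN/w$. Together with Lemma 4.4, this shows that
$$\Gamma_S:=|g_S|+|\nabla g_S|\le\tau_lY_l\qquad\text{for some $Y_l$ with }\ \|Y_l\|_{L^4(\phi_l)}\le e^{CD^5}.$$
Now $\tau_l\phi_k\le\phi_l/w$ and $\tau_l\le\min\{1,e^{p_l}/w\}$. Hence, for $l\in S$ and $t>0$,
$$\|\Gamma_S\|_{L^4(\phi_k)}\le e^{CD^5},\qquad \|\Gamma_S\mathbf 1_{p_l\le-t}\|_{L^4(\phi_k)}\le e^{CD^5-3t/4}.\tag{8}$$
The first claim of the lemma follows. From now on, $t=C_3D^5$ with $C_3$ a large absolute constant.

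*Step 2: each component is slow or negligible.* Let $\phi_k$ have parameters $(\mu_k,\Sigma_k)$. We use the curve
$$X_\alpha=\xi+Z\cos\alpha+\tilde Z\sin\alpha,$$
with independent $\xi\sim N(\mu_k,\Sigma_k-I)$ and $Z,\tilde Z\sim N(0,I)$. For each $\alpha$, the point $X_\alpha$ has law $\phi_k$, and the velocity is an independent standard Gaussian vector.

By Proposition 2.2, $p_l/2+|\nabla p_l|^2/16\le t$ except with probability $e^{-t}$. Also $(p_l')^2\le2t|\nabla p_l|^2$ except with probability $2e^{-t}$. So at each angle, except with probability $3e^{-t}$,
$$p_l\le2t-(p_l')^2/(16t).\tag{9}$$
Let $\mathcal E$ be the event that, for every $l$, inequality (9) fails on a set of angles of length less than $1/2$. By Markov's inequality, $\mathbb P(\mathcal E^c)\le CNe^{-t}$.

Since $\|p_l''\|\le2\|p_l'\|$, we have $|p_l'|\ge\|p_l'\|/2$ on some interval of length $1/2$. On $\mathcal E$, it follows that
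$$\max_\alpha p_l\le2t-\frac{\|p_l'\|^2}{64t}+\pi\|p_l'\|.$$
Call $l$ *slow* if $\|p_l'\|\le400t$. On $\mathcal E$, every other index satisfies $\max_\alpha p_l\le-\|p_l'\|\le-t$.

*Step 3: the slow part.* Let $g_*$ be the sum of the $g_S$ over the blocks whose indices are all slow. Then $g_*=\tau_ku$, where $u$ is an exponential sum as in Section 4.1 with $\Lambda=400t$. On $\mathcal E$, using $t\ge\log(1/w)$,
$$|(\log\tau_k)'|\le\sum_l\tau_l|p_l'|\le400t+N.$$
So Lemma 4.1(b) applies with $m\le CD^6$. Write $[\,\cdot\,]_r$ for the $L^r$ norm over the random curve and an independent uniform angle. We obtain
$$[\mathbf 1_{\mathcal E}\,g_*']_r\le CD^{18}[\mathbf 1_{\mathcal E}\,g_*]_r.$$

*Step 4: the remainder.* On $\mathcal E$, each omitted block contains an index $l$ with $p_l\le-t$ along the whole curve. By (8) and Hölder's inequality, the three quantities
$$[\mathbf 1_{\mathcal E}(g-g_*)]_r,\qquad[\mathbf 1_{\mathcal E}(g-g_*)']_r,\qquad[\mathbf 1_{\mathcal E^c}\,g']_r$$
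are at most $e^{CD^5-t/4}$, with $C$ independent of $C_3$. For $C_3$ large they are at most 1. Therefore
$$\|\nabla g\|_{L^r(\phi_k)}\le C[g']_r\le CD^{18}\big(\|g\|_{L^r(\phi_k)}+1\big).$$
Raising this to the power $r$ and averaging over $k$ with weights $\pi_k$ gives the second claim. ∎

### 4.4 End of the proof of Proposition 3.1

Let $\|g\|_{L^r(M)}=1$. Since $\|g-\bar g\|_{L^r(M)}\le2$, we may assume $h\le cD^{-19}$ with $c$ small.

In a bin $\mathcal R$, let $\nu_l$ be the conditional law of $\phi_l$, and put
$$m_l=\pi_l\phi_l(\mathcal R),\qquad a_l=\mathbb E_{\nu_l}g,\qquad e_l=\mathbb E_{\nu_l}|g-a_l|^r.$$
Let $k=k(\mathcal R)$ maximize $m_k$. Conditional expectation is a contraction, so
$$\int_{\mathcal R}|g-\bar g|^rM\le2^r\int_{\mathcal R}|g-a_k|^rM\le C\sum_lm_l\big(e_l+|a_l-a_k|^r\big).\tag{10}$$
By Proposition 2.1 and Lemma 4.5,
$$\sum_{\mathcal R}\sum_lm_le_l\le(Ch)^r\|\nabla g\|_{L^r(M)}^r\le(ChD^{18})^r.$$

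If $\mathcal R$ is not bad for $(\phi_k,\phi_l)$, the common part of $\nu_k$ and $\nu_l$ has mass at least $1/2$. Integrating against it gives $|a_l-a_k|^r\le4(e_k+e_l)$. Since $m_l\le m_k$, these terms contribute at most $CN(hD^{18})^r$ to the sum of (10) over the bins.

Now fix $(k,l)$, and consider the bins with $k(\mathcal R)=k$ that are bad for this pair. On them $m_l\le\sqrt{\phi_k(\mathcal R)\phi_l(\mathcal R)}$. The Cauchy–Schwarz and Jensen inequalities, the bound $m_l\le m_k$ and Proposition 2.3 give
$$\sum m_l|a_l-a_k|^r\le C\Big(\sum m_l\Big)^{1/2}\Big(\int|g|^{2r}M\Big)^{1/2}\le Ce^{-1/(128h^2)}\|g\|_{L^4(M)}^r.$$

Summing over the pairs and using Lemma 4.5 again,
$$\|g-\bar g\|_{L^r(M)}^r\le CN(hD^{18})^r+e^{CD^5-1/(128h^2)}.$$
As $h\le cD^{-19}$, the last term is at most $e^{-1/(256h^2)}\le Ch^r$. Since $N\le D$, Proposition 3.1 follows. ∎

## 5 Remaining questions as future work

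The exponent 19 has not been optimized, and Proposition 3.5 only shows that it cannot be lowered below $1/2$. Our grids have no unbounded bins, so the effect of merging the tails is not covered. Finally, the results concern the resolution needed on each axis. They bound neither the number of non-empty bins nor the cost of computing an estimate.
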